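\documentclass{article}
\usepackage{fullpage,natbib,booktabs,algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\Exp}[1]{{\rm E}\left[#1\right]}
\newcommand{\ExpSub}[2]{{\rm E}_{#1}\left[#2\right]}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\abr}[1]{\left\langle#1\right\rangle}
\newcommand{\sigw}{\sigma_{\mathrm w}}
\newcommand{\sigb}{\sigma_{\mathrm b}}
\newcommand{\algname}[1]{\textsf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\textbf{Stochastic Proximal Point Methods with a Small Table:\\
Exact Trade-offs Between Memory and Rate}}
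\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the operators of a strongly monotone stochastic inclusion fall into $n$ known classes. After $K$ resolvent calls, the squared error caused by the differences between classes is of order $K^{-1}$ for the stochastic proximal point method, and $K^{-2}$ with a Point-SAGA table of $n$ vectors. We ask what a smaller table can achieve. We give an algorithm that stores $\mathcal{O}(\ell n^{1/\ell})$ vectors and has the rate $K^{-2^\ell/(2^\ell-1)}$, without smoothness or similarity. In particular, $\mathcal{O}(\sqrt n)$ vectors give $K^{-4/3}$. We prove that no method working with linear combinations of $n-2$ stored vectors has a better exponent, even for independently sampled strongly convex functions. If the samples within a class can be chosen adversarially, every exponent of the sequence $2,4/3,8/7,\ldots$ is optimal.
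\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cX$ be a finite-dimensional real Hilbert space, and let $\cD_1,\ldots,\cD_n$ be $n\geq2$ distributions, which we call \emph{classes}. The problem studied in this paper is
\begin{equation}\label{eq:pb}
\text{Find}~~x^\star\in\cX~~\text{such that}~~0\in\frac1n\sum_{i=1}^n\ExpSub{\xi\sim\cD_i}{A_\xi(x^\star)},
\end{equation}
where the operators $A_\xi$ are strongly monotone and may be set-valued. This is the stochastic inclusion of \citet{sad24} for the uniform mixture of the $\cD_i$. At each iteration, an algorithm names a class and applies, once, the resolvent of a fresh operator from that class. We study how its accuracy depends on the number $m$ of vectors that it keeps between two calls.

\subsection{Motivation}

Two of the methods analyzed by \citet{sad24} never evaluate the mean operator. The Stochastic Proximal Point Method (\algname{SPPM}) stores one vector and pays for the whole variance of the operators at $x^\star$. \algname{Point-SAGA} \citep{def16} removes this variance, but it stores one vector per operator and is therefore confined to finite sums.

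In Problem~\eqref{eq:pb}, it is natural to store one vector per class. This is done in smooth minimization, where a class can be the set of random perturbations of a training example \citep{bie17} or the data stream of a client \citep{kar20}. However, $n$ copies of a large model may not fit in memory. Table entries can be shared between classes that are close to each other \citep{hof15}, but we assume no such closeness.

A table of $m\ll n$ vectors can then describe only a small part of the variance between the classes, so one might expect it to improve on \algname{SPPM} by a constant factor at best. In fact it improves the exponent, and the exponent changes by jumps. Let
\begin{equation*}
\alpha_\ell\eqdef\frac{2^\ell}{2^\ell-1},\qquad \ell\geq1.
\end{equation*}
For the part of the squared error that is due to the differences between classes, our results are as follows.
\begin{center}
\begin{tabular}{llll}
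\toprule
Rate & Attained with memory & Cannot be improved if & Samples in the lower bound\\
\midrule
$K^{-2}$ & $n+5$ & $m$ is arbitrary & adversarial\\
$K^{-4/3}$ & $2\lceil\sqrt n\rceil+8$ & $m\leq n-2$ & independent\\
$K^{-8/7}$ & $3\lceil n^{1/3}\rceil+11$ & $(m+1)^2<n$ & adversarial\\
$K^{-\alpha_\ell}$ & $\ell(\lceil n^{1/\ell}\rceil+3)+2$ & $(m+1)^{\ell-1}<n$ & adversarial\\
\bottomrule
\end{tabular}
\end{center}
The upper and lower bounds agree up to factors depending only on $n$ and $\ell$, in which they are polynomial.

\section{Definitions and Model of Computation}

We write $[n]\eqdef\{1,\ldots,n\}$. An operator $B:\cX\to2^\cX$ is $\mu$-strongly monotone if $\abr{u-v,x-y}\geq\mu\sqn{x-y}$ whenever $u\in B(x)$ and $v\in B(y)$. If $B$ is also maximally monotone, its resolvent $(I+\gamma B)^{-1}$ is a nonexpansive map on $\cX$ for every $\gamma>0$. For the subdifferential of a proper closed convex function $f$, the resolvent is $\mathrm{prox}_{\gamma f}$ \citep{bau17}. All random quantities are taken to be measurable.

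\subsection{Variance Within and Between Classes}

\begin{assumption}[strong monotonicity]\label{as:mon}
For some $\mu>0$, every $A_\xi$ is maximally monotone and $\mu$-strongly monotone. There are a point $x^\star$ and a square-integrable selection $a_\xi^\star\in A_\xi(x^\star)$ whose class means $a_i^\star\eqdef\ExpSub{\xi\sim\cD_i}{a_\xi^\star}$ satisfy $\sum_{i=1}^na_i^\star=0$.
\end{assumption}

The variance $\sigma_\star^2$ that governs \algname{SPPM} is the sum of a \emph{within-class} and a \emph{between-class} term,
\begin{equation*}
\sigw^2\eqdef\frac1n\sum_{i=1}^n\ExpSub{\xi\sim\cD_i}{\sqn{a_\xi^\star-a_i^\star}},
\qquad
\sigb^2\eqdef\frac1n\sum_{i=1}^n\sqn{a_i^\star}.
\end{equation*}
The first term is ordinary statistical noise. The second is the one that a table can reduce, and our lower bounds isolate it by taking $\sigw=0$. The operators of a class then share a value at $x^\star$, and may differ elsewhere.

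\subsection{Methods with Limited Memory}

\begin{definition}[method with memory $m$]\label{def:mem}
Let $m\geq1$. A method with memory $m$ maintains a linear subspace $S^k\subset\cX$ of dimension at most $m$, starting from $S^0=\{0\}$. At call $k=0,\ldots,K-1$, it selects a class $i^k$, a stepsize $\gamma^k>0$ and a point $z^k\in S^k$. It receives
\begin{equation*}
x^{k+1}=(I+\gamma^kA_{\xi^k})^{-1}(z^k)
\end{equation*}
for a sample $\xi^k$ of class $i^k$, and selects $S^{k+1}\subset S^k+\R x^{k+1}$. Its output is a point $\hat x\in S^K$. All selections may be randomized and may depend on the whole past, but not on samples yet to be drawn.
\end{definition}

Here $S^k$ is the span of the stored vectors, and the origin is the initial estimate. The definition covers tables, momentum, anchoring, averaging, restarts and adaptive stepsizes. It excludes coordinatewise operations such as quantization, as well as evaluations of the mean operator.

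Stored vectors are also the measure of memory in operator splitting \citep{ryu20,mal23} and in the study of fixed-step first-order methods by \citet{ver26}. Trade-offs between queries and bits, as in \citet{men26}, concern a different model.

\subsection{Independent and Adversarial Samples}

By default, the samples are \emph{independent}: given the past and $i^k$, the law of $\xi^k$ is $\cD_{i^k}$.

We also consider \emph{adversarial} samples. In this model, $x^\star$ and vectors $a_1^\star,\ldots,a_n^\star$ with zero sum are fixed. At call $k$, an adversary who knows the past, $S^k$ and $i^k$ supplies any $\mu$-strongly maximally monotone operator with $a_{i^k}^\star\in A_{\xi^k}(x^\star)$. We set $a^\star_{\xi^k}\eqdef a^\star_{i^k}$ and $\sigw\eqdef0$. This describes data that arrive in an arbitrary order within each class, or operators that drift while keeping their values at the solution.

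\section{Multilevel Point-SAGA}

Fix $\ell\geq1$ and let $q\eqdef\lceil n^{1/\ell}\rceil$. We arrange the classes in a tree. The root $[n]$ has level $\ell$. A node $G$ of level $j\geq1$ is partitioned into $\min(q,|G|)$ children of level $j-1$, whose sizes differ by at most one. A node of level $j$ has at most $q^j$ elements, so the nodes of level $0$ are singletons. Every child $C$ of $G$ satisfies
\begin{equation}\label{eq:pc}
p_C\eqdef\frac{|C|}{|G|}\geq\frac1{2q}.
\end{equation}
Let $1=L_0,L_1,\ldots,L_\ell=K$ be positive integers, each dividing the next. A \emph{$j$-window} is a set of iterations of the form $\{rL_j,\ldots,(r+1)L_j-1\}$.

During a $j$-window, one node $G_j$ of level $j$ is active, and level $j$ runs \algname{Point-SAGA} on the children of $G_j$. One step of this copy of \algname{Point-SAGA} lasts a whole $(j-1)$-window. Its table is discarded at the end of the $j$-window, whereas its iterate $y_j$ is kept. The $\ell$ copies are coupled through a single resolvent call per iteration.

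\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsize $\gamma>0$, lengths $L_0,\ldots,L_\ell$, initial estimate $x^0\in\cX$
\STATE $G_\ell\eqdef[n]$; \ $y_j\eqdef x^0$ and $\gamma_j\eqdef\gamma L_{j-1}$ for $j\in[\ell]$; \ $\tau\eqdef\big(\gamma^{-1}+\sum_{j=1}^\ell\gamma_j^{-1}\big)^{-1}$
\FOR{$k=0,\ldots,K-1$}
\FOR{$j=\ell,\ldots,1$}
\STATE If $L_j$ divides $k$, replace table $j$ by the entries $u_{j,C}\eqdef0$, one for each child $C$ of $G_j$
\STATE If $L_{j-1}$ divides $k$, draw a child $G_{j-1}$ of $G_j$ with the probabilities $p_C$
\STATE $h_j\eqdef u_{j,G_{j-1}}-\sum_Cp_Cu_{j,C}$
\ENDFOR
\STATE Take a sample $\xi^k$ of class $i^k$, where $G_0=\{i^k\}$
\STATE $x^{k+1}\eqdef(I+\tau A_{\xi^k})^{-1}\Big(\tau\big(x^k/\gamma+\sum_{j=1}^\ell(y_j/\gamma_j+h_j)\big)\Big)$
\FOR{every $j\in[\ell]$ such that $L_{j-1}$ divides $k+1$}
\STATE $y_j^+\eqdef$ average of the last $L_{j-1}$ iterates, ending with $x^{k+1}$
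\STATE $u_{j,G_{j-1}}\eqdef h_j+(y_j-y_j^+)/\gamma_j$, then $y_j\eqdef y_j^+$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\hat x\eqdef\frac1K\sum_{k=1}^Kx^k$
\end{algorithmic}
\caption{Multilevel Point-SAGA (\algname{ML-Point-SAGA})}
\end{algorithm}

Each level stores its table, the weighted mean of the table, $y_j$ and a partial sum. Counting also $x^k$ and the running sum for $\hat x$, the algorithm started at $x^0=0$ is a method with memory
\begin{equation*}
m_\ell\eqdef\ell(q+3)+2.
\end{equation*}

\begin{theorem}\label{th:up}
Let Assumption~\ref{as:mon} hold, with independent or adversarial samples. For all $\gamma>0$ and $x^0\in\cX$, the output of \algname{ML-Point-SAGA} satisfies
\begin{equation}\label{eq:up}
\Exp{\sqn{\hat x-x^\star}}\leq\frac{\ell+1}{2\gamma\mu K}\sqn{x^0-x^\star}
+\frac{\gamma}{2\mu}\left(\sigw^2+2q\,\sigb^2\max_{j\in[\ell]}\frac{L_{j-1}^2}{L_j}\right).
\end{equation}
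\end{theorem}

For comparison, the neighborhood reached by \algname{SPPM} has size $\gamma(\sigw^2+\sigb^2)/(2\mu+\gamma\mu^2)$, and this value is attained \citep[Theorem 1]{sad24}. In \eqref{eq:up}, the weight of $\sigb^2$ can be made arbitrarily small with a fixed amount of memory.

The ratio $L_{j-1}^2/L_j$ arises because filling table $j$ has a cost proportional to $\gamma_j^2$, which is paid once every $L_j$ iterations. To balance the ratios, we take $K$ to be a power of two and
\begin{equation}\label{eq:L}
L_j\eqdef\text{the least power of two that is}\ \geq Q^{2^j-1},\qquad Q\eqdef K^{1/(2^\ell-1)}.
\end{equation}
Then $L_0=1$, $L_\ell=K$, $KQ=K^{\alpha_\ell}$, and
\begin{equation}\label{eq:ratio}
\frac Q4\leq\frac{L_j}{L_{j-1}^2}\leq2Q\qquad\text{for every}\ j\in[\ell].
\end{equation}

\begin{corollary}\label{cor:up}
In the setting of Theorem~\ref{th:up}, run \algname{ML-Point-SAGA} with $K=1,2,4,\ldots$, the lengths \eqref{eq:L} and $\gamma=4(\ell+1)/(\mu K)$, starting each run at the output of the previous one. After the run of length $K$, that is, after $2K-1$ calls in total,
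\begin{equation*}
\Exp{\sqn{\hat x-x^\star}}\leq\frac{\sqn{x^0-x^\star}}{8K^3}
+\frac{4(\ell+1)}{\mu^2}\left(\frac{\sigw^2}{K}+\frac{8q\,\sigb^2}{K^{\alpha_\ell}}\right).
\end{equation*}
\end{corollary}

The variances need not be known. A mean squared error of $\epsilon$ is reached after
\begin{equation*}
\mathcal{O}\left(\frac{\ell\sigw^2}{\mu^2\epsilon}
+\left(\frac{\ell n^{1/\ell}\sigb^2}{\mu^2\epsilon}\right)^{1-2^{-\ell}}
+\left(\frac{\sqn{x^0-x^\star}}{\epsilon}\right)^{1/3}+1\right)
\end{equation*}
calls. With $\ell=2$, the between-class term falls below $\sigb^2/(\mu^2K)$ once $K$ exceeds a constant times $n^{3/2}$. With $\ell=\lceil\log_2n\rceil$, a memory of $5\lceil\log_2n\rceil+2$ vectors already makes this term $o(1/K)$.

For finite sums of strongly convex functions and a full table, the rate $K^{-2}$ is known \citep{cha18,con25}. At each level, our proof uses the \algname{Point-SAGA} identity of \citet{def16}, in the form given by \citet{con24}. Nested loops of doubly exponential lengths were used by \citet{zho20} for smooth nonconvex minimization. We know of no earlier method for Problem~\eqref{eq:pb} that makes the between-class term $o(1/K)$ with $o(n)$ vectors under Assumption~\ref{as:mon} alone.

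\section{A Lower Bound for Independent Samples}

We call an instance \emph{$(\mu,\sigma)$-admissible} if it satisfies Assumption~\ref{as:mon} with $\sigw=0$, $\sigb\leq\sigma$ and $\|x^\star\|\leq\sigma/\mu$. Its dimension is unrestricted.

\begin{theorem}\label{th:iid}
Let $n\geq3$, $K\geq1$ and $\mu,\sigma>0$. There is a $(\mu,\sigma)$-admissible instance of Problem~\eqref{eq:pb}, in which every $\cD_i$ has finite support and every $A_\xi$ is a subdifferential, with the following property. With independent samples, every method with memory $m\leq n-2$ that makes $K$ calls has
\begin{equation*}
\Exp{\sqn{\hat x-x^\star}}\geq\frac{\sigma^2}{2^{27}n^6\mu^2K^{4/3}}.
\end{equation*}
\end{theorem}

Together with Corollary~\ref{cor:up} for $\ell=2$, this determines the best possible error on admissible instances. For every fixed $n\geq20$, it is
\begin{equation*}
\Theta\left(\frac{\sigma^2}{\mu^2K^{4/3}}\right)\qquad\text{whenever}\quad2\lceil\sqrt n\rceil+8\leq m\leq n-2,
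\end{equation*}
while it is $\mathcal{O}(\sigma^2/(\mu^2K^2))$ for $m\geq n+5$. Thus the last few entries of the table are worth a factor of order $K^{2/3}$. For $m<2\lceil\sqrt n\rceil+8$, our bounds do not determine the exponent with independent samples.

The instance contains a chain of coordinates whose links belong to the classes in turn, a device taken from \citet{arj15} and \citet{woo16}. The new ingredient is a convex constraint that acts as a lock. Class $i$ reveals its next link only if one block of the query is almost parallel to a hidden vector $e_i$. The answers contain $e_i$ under fresh noise, so learning it takes about $K^{1/3}$ calls. The $e_i$ span $n-1$ dimensions, so a memory of $n-2$ vectors is always missing one of them.

The threshold $n-1$ also appears in the minimal lifting theorem of \citet[Theorem 3.3]{mal23}, proved for $n=3$ by \citet{ryu20}. That theorem excludes exact fixed-point encodings that use fewer vectors and call each resolvent once per iteration. It does not bound rates, and it does not cover time-varying methods such as \algname{SPPM} with decreasing stepsizes.

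Theorem~\ref{th:iid} relies on the samples being fresh. We claim no lower bound for a finite sum, in which the same operator can be called again. In that setting, for Lipschitz strongly convex functions, smoothing and momentum give the rate $K^{-2}$ with a bounded number of vectors \citep{woo16}. Hence, although $\sigw=0$, variation within the classes away from $x^\star$ changes the exponent for methods with little memory. With a full table, the rate $K^{-2}$ survives.

\section{A Lower Bound for Adversarial Samples}

\begin{theorem}\label{th:adv}
Let $\ell\geq1$ and $(m+1)^{\ell-1}<n$. For all $K\geq1$ and $\mu,\sigma>0$, there are a $(\mu,\sigma)$-admissible instance and an adversary supplying subdifferentials such that every method with memory $m$ that makes $K$ calls has, with probability one,
\begin{equation*}
\sqn{\hat x-x^\star}\geq\frac{\sigma^2}{2^{12}\ell^5n^4\mu^2K^{\alpha_\ell}}.
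\end{equation*}
\end{theorem}

Corollary~\ref{cor:up} holds for adversarial samples too. The optimal exponent in this model is therefore exactly $\alpha_\ell$ whenever $m\geq m_\ell$ and $(m+1)^{\ell-1}<n$. In particular, let $m=\lfloor n^s\rfloor$, where $0<s<1$ and $1/s$ is not an integer. For every sufficiently large fixed $n$, the optimal number of calls needed to reach accuracy $\epsilon\to0$ is
\begin{equation*}
\Theta\left(\left(\frac{\sigma^2}{\mu^2\epsilon}\right)^{1-2^{-\lceil1/s\rceil}}\right).
\end{equation*}
It also follows that no fixed number of vectors yields a fixed exponent larger than $1$ for all $n$.

In the proof, the adversary maintains a probability vector on $[n]$ that must vanish on the class being called. It can move this vector cheaply in directions that the memory does not see. The next lemma measures how much freedom is left after each look at the memory. We call a convex set $P$ of probability vectors on $[n]$ \emph{$r$-evasive} if, for every $T\subset[n]$ with $|T|\leq r$, some element of $P$ vanishes on $T$.

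\begin{lemma}\label{lem:helly}
Let $r\geq1$ be an integer, let $P$ be $(m+1)r$-evasive, and let $F$ be a linear map from $\R^n$ to a space of dimension at most $m$. Then $P\cap F^{-1}(v)$ is $r$-evasive for some $v$.
\end{lemma}

This statement is in substance the adversary step of \citet{ass21}, who used linear programming duality to bound the number of rounds of linear queries needed to find a positive coordinate. We include a short proof based on Helly's theorem.

\newpage
\appendix
\noindent{\huge\textbf{Appendix}}

\section{Proof of Theorem~\ref{th:up}}

All iterates are square-integrable, because $(I+\tau A_\xi)^{-1}$ is nonexpansive and maps $x^\star+\tau a_\xi^\star$ to $x^\star$.

For a node $G$, let $a_G^\star$ be the average of the $a_i^\star$ over $i\in G$. For a child $C$ of a node $G$ of level $j$, let $d_{j,C}\eqdef a_C^\star-a_G^\star$, so that $\sum_Cp_Cd_{j,C}=0$. At any fixed iteration, $i^k$ is uniform on $[n]$, the nodes $G_j$ are its ancestors, and
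\begin{equation*}
a_{i^k}^\star=\sum_{j=1}^\ell d_{j,G_{j-1}}.
\end{equation*}
Read from the root downward, these terms are martingale differences. Hence the numbers $\sigma_j^2\eqdef{\rm E}\|d_{j,G_{j-1}}\|^2$ sum to $\sigb^2$.

By the definition of $x^{k+1}$,
\begin{equation*}
\frac{x^k-x^{k+1}}{\gamma}+\sum_{j=1}^\ell\left(h_j+\frac{y_j-x^{k+1}}{\gamma_j}\right)\in A_{\xi^k}(x^{k+1}).
\end{equation*}
Let $\nu^k\eqdef a_{\xi^k}^\star-a_{i^k}^\star$. Strong monotonicity gives
\begin{equation}\label{eq:split}
\mu\sqn{x^{k+1}-x^\star}\leq\sum_{j=0}^\ell T_j^k,
\end{equation}
where
\begin{align*}
T_0^k&\eqdef\abr{\frac{x^k-x^{k+1}}{\gamma}-\nu^k,\,x^{k+1}-x^\star},\\
T_j^k&\eqdef\abr{h_j+\frac{y_j-x^{k+1}}{\gamma_j}-d_{j,G_{j-1}},\,x^{k+1}-x^\star},\qquad j\in[\ell].
\end{align*}

\paragraph{Level $0$.} Completing the square, we have
\begin{equation*}
2\gamma T_0^k=\sqn{x^k-x^\star-\gamma\nu^k}-\sqn{x^{k+1}-x^\star}-\sqn{x^{k+1}-x^k+\gamma\nu^k}.
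\end{equation*}
Given the past and $i^k$, the vector $\nu^k$ has mean zero. Moreover, ${\rm E}\|\nu^k\|^2=\sigw^2$. Therefore
\begin{equation}\label{eq:lev0}
2\gamma\sum_{k=0}^{K-1}\Exp{T_0^k}\leq\sqn{x^0-x^\star}+\gamma^2K\sigw^2.
\end{equation}

\paragraph{Level $j\geq1$.} Consider a $(j-1)$-window $W$. The quantities $y_j$, $h_j$ and $C\eqdef G_{j-1}$ are constant during $W$. Let $y_j^+$ and $u^+$ be the iterate and the table entry computed at its end. Since $T_j^k$ is a concave function of $x^{k+1}$, Jensen's inequality gives
\begin{align*}
2\gamma\sum_{k\in W}T_j^k&\leq2\gamma_j\abr{u^+-d_{j,C},\,y_j^+-x^\star}\\
&=\sqn{y_j-x^\star+\gamma_j(h_j-d_{j,C})}-\sqn{y_j^+-x^\star}-\gamma_j^2\sqn{u^+-d_{j,C}},
\end{align*}
where the equality uses $y_j^++\gamma_ju^+=y_j+\gamma_jh_j$.

Condition on everything that precedes the draw of $C$. Then $h_j-d_{j,C}$ equals $u_{j,C}-d_{j,C}$ minus its mean. So the conditional expectation of the first square is at most that of $\sqn{y_j-x^\star}+\gamma_j^2\sqn{u_{j,C}-d_{j,C}}$. Define
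\begin{equation*}
V_j\eqdef\sqn{y_j-x^\star}+\gamma_j^2\sum_{C'\ \text{child of}\ G_j}\sqn{u_{j,C'}-d_{j,C'}},
\end{equation*}
and let $V_j^+$ be its value after the update at the end of $W$, before any reset. Only the entry $C$ changes, so
\begin{equation*}
2\gamma\sum_{k\in W}\Exp{T_j^k}\leq\Exp{V_j}-\Exp{V_j^+}.
\end{equation*}

We sum over all $(j-1)$-windows. The first term of $V_j$ telescopes over the whole run. The second telescopes within each of the $K/L_j$ $j$-windows, starting from $\gamma_j^2\sum_{C'}\sqn{d_{j,C'}}$. By \eqref{eq:pc}, this starting value has expectation at most $2q\gamma_j^2\sigma_j^2$. Thus
\begin{equation}\label{eq:levj}
2\gamma\sum_{k=0}^{K-1}\Exp{T_j^k}\leq\sqn{x^0-x^\star}+2q\gamma^2K\frac{L_{j-1}^2}{L_j}\sigma_j^2.
\end{equation}

Now sum \eqref{eq:split} over $k$, insert \eqref{eq:lev0} and \eqref{eq:levj}, and use $\sqn{\hat x-x^\star}\leq\frac1K\sum_{k=1}^K\sqn{x^k-x^\star}$. This gives \eqref{eq:up}.\qed

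\section{Proof of Corollary~\ref{cor:up}}

Let $E_s$ be the mean squared error after the run of length $K=2^s$, and let $E_{-1}\eqdef\sqn{x^0-x^\star}$. Theorem~\ref{th:up}, applied conditionally on the earlier runs, and \eqref{eq:ratio} give
\begin{equation*}
E_s\leq\frac{E_{s-1}}8+B_s,\qquad
B_s\eqdef\frac{2(\ell+1)}{\mu^2}\left(\frac{\sigw^2}{2^s}+\frac{8q\,\sigb^2}{2^{s\alpha_\ell}}\right).
\end{equation*}
Since $\alpha_\ell\leq2$, we have $B_{s-1}\leq4B_s$. By induction, $E_s\leq8^{-s-1}E_{-1}+2B_s$.\qed

\section{Proof of Theorem~\ref{th:iid}}\label{app:iid}

\paragraph{Normalization.} Suppose that $A_\xi=\partial f_\xi$ is an instance with strong monotonicity constant $1$, $\sqn{x^\star}=2$, $\sigw=0$ and $\sigb^2\leq\Sigma^2$, where $\Sigma^2\geq2$. Let $\kappa\eqdef\sigma/(\mu\Sigma)$. The functions $\mu\kappa^2f_\xi(\cdot/\kappa)$ form a $(\mu,\sigma)$-admissible instance with solution $\kappa x^\star$ and resolvents $z\mapsto\kappa\,\mathrm{prox}_{\gamma\mu f_\xi}(z/\kappa)$. Methods with memory $m$ for the two instances correspond to each other, and squared errors are multiplied by $\kappa^2$. It therefore suffices to construct a normalized instance with $\Sigma^2=2^{25}n^6K^{4/3}$ on which the mean squared error is at least $1/4$.

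\paragraph{Step 1: the instance.} Set
\begin{gather*}
M\eqdef\lceil K^{1/3}\rceil,\qquad N\eqdef n\lceil K/M\rceil,\qquad R\eqdef\lceil8\ln(4K)\rceil,\qquad\omega\eqdef(4KR)^{-1/2},\\
\lambda\eqdef(128K)^{-1/2},\qquad\eta\eqdef\frac{\lambda}{32n\sqrt M},\qquad\theta\eqdef1-\frac1{4n},\qquad\beta\eqdef\frac{8n^2}{\eta}.
\end{gather*}
A point of $\cX$ has three blocks, $x=(y,w,u)\in\R^N\times\R^{R\times4K}\times\cU$. The space $\cU$ is spanned by two mutually orthogonal families. The first consists of unit vectors $e_1,\ldots,e_n$ with $\abr{e_i,e_j}=-1/(n-1)$ for $i\neq j$. They sum to zero, and $\sum_ie_ie_i^\top\preceq\frac n{n-1}I$. The second consists of $2K^2$ orthonormal vectors, which we call \emph{masks}. Let
\begin{equation*}
x^\star\eqdef(N^{-1/2}\mathbf1,\ \omega\mathbf1,\ 0),\qquad\text{so that}\quad\sqn{x^\star}=2.
\end{equation*}

With the constant $y_0\eqdef N^{-1/2}$, define
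\begin{gather*}
Y\eqdef\{y\in\R^N:y_0\geq y_1\geq\cdots\geq y_N\geq0\},\\
D_i(y)\eqdef\sqrt N\sum_{j\in[N],\ j\equiv i\ (\mathrm{mod}\ n)}(y_{j-1}-y_j),\qquad
\psi_i(x)\eqdef2nD_i(y)+\beta\abr{e_i,u}.
\end{gather*}
We have $0\leq D_i\leq1$ on $Y$. The affine functions $\psi_i$ vanish at $x^\star$, and their average is $\bar\psi(x)=2(1-\sqrt Ny_N)$. Let $a_i^\star\eqdef\nabla\psi_i-\nabla\bar\psi$. These vectors sum to zero. Using $\sqn{\nabla D_i}\leq2N^2/n$, $N\leq2nK^{2/3}$, $M\leq 2K^{1/3}$ and $\beta^2=2^{23}n^6MK$, we obtain
\begin{equation*}
\sigb^2\leq\frac1n\sum_{i=1}^n\sqn{\nabla\psi_i}\leq8nN^2+\beta^2\leq2^{25}n^6K^{4/3}.
\end{equation*}

A sample of class $i$ is $\xi=(i,T,\zeta)$. Here $\zeta$ is a uniformly random mask, and $T$ contains one uniformly random position in each of the $R$ rows of $w$. These choices are independent. Let $\cB_\xi\subset\cU$ be the closed ball with center $\lambda\zeta-\eta e_i$ and radius $\theta\eta$, and let
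\begin{equation*}
C_\xi\eqdef\Big\{(y,w,u):\ y\in Y,\ \text{and}\ \ w\geq\big(1-\tfrac t2\big)\omega\mathbf1_T,\ \ u\in t\cB_\xi\ \ \text{for some}\ t\in[0,1]\Big\}.
\end{equation*}
The inequality is entrywise, so it includes $w\geq0$. The set $C_\xi$ is closed and convex, and it contains $x^\star$, with $t=0$. Define $g_\xi\eqdef\max\{0,\psi_i\}$ on $C_\xi$ and $g_\xi\eqdef+\infty$ elsewhere. Finally, let $A_\xi\eqdef\partial f_\xi$, where
\begin{equation*}
f_\xi(x)\eqdef\tfrac12\sqn x+\max\big\{g_\xi(x),\ \abr{a_i^\star-x^\star,x-x^\star}\big\}.
\end{equation*}
Both terms of the maximum vanish at $x^\star$, so $a_i^\star\in A_\xi(x^\star)$. Hence Assumption~\ref{as:mon} holds with $\mu=1$ and $\sigw=0$.

\paragraph{Step 2: a good event.} Let $\mathcal E$ be the event that the masks $\zeta^0,\ldots,\zeta^{K-1}$ are distinct and that each $T^k$ has at least $R/2$ positions outside $T^0\cup\cdots\cup T^{k-1}$.

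The probability that two masks coincide is at most $\binom K2/(2K^2)\leq1/4$. Given the past, the $R$ positions of $T^k$ are new independently, each with probability at least $3/4$. By Hoeffding's inequality, fewer than $R/2$ of them are new with probability at most $e^{-R/8}\leq1/(4K)$. So $\mathcal E$ has probability at least $1/2$. The rest of the argument is deterministic and takes place on $\mathcal E$.

\paragraph{Step 3: one call.} Let $\cX^k$ be the subspace of points whose $w$-block vanishes outside $T^0\cup\cdots\cup T^{k-1}$ and whose $u$-block lies in the span of $e_1,\ldots,e_n,\zeta^0,\ldots,\zeta^{k-1}$. We say that a point \emph{stops before $J$} if $y_j=0$ for all $j\geq J$.

Consider call $k$, with sample $\xi=(i,T,\zeta)$. Write
\begin{equation*}
z=(z_y,z_w,z_u)\eqdef\frac{z^k}{1+\gamma^k}\in S^k,\qquad
\tilde\gamma\eqdef\frac{\gamma^k}{1+\gamma^k},\qquad
\tilde x\eqdef\mathrm{prox}_{\tilde\gamma g_\xi}(z).
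\end{equation*}

\noindent\emph{Claim.} Let $J\in[N]$. Suppose that $z\in\cX^k$ stops before $J$, and that
\begin{equation}\label{eq:lock}
J\not\equiv i\pmod n\qquad\text{or}\qquad\abr{z_u,e_i}\leq\theta\|z_u\|.
\end{equation}
Then $x^{k+1}$ belongs to $\cX^{k+1}\cap C_\xi$ and stops before $J$.\medskip

We first prove these properties for $\tilde x$. The orthogonal projection onto $\cX^{k+1}$ fixes $z$, maps $C_\xi$ into itself and preserves $\psi_i$. By uniqueness of the proximal point, $\tilde x\in\cX^{k+1}$.

Setting $y_J,\ldots,y_N$ to zero maps $Y$ into itself and does not increase the distance to $z_y$. Among the differences $y_{j-1}-y_j$, it can increase only the one with $j=J$. If $J\not\equiv i$, it therefore does not increase $g_\xi$, and so $\tilde x$ stops before $J$.

Now suppose that $\abr{z_u,e_i}\leq\theta\|z_u\|$. We show that the projection of $z$ onto $C_\xi$ is attained with $t=1$. For fixed $t$, the least value of $\frac12\sqn{w-z_w}$ is
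\begin{equation*}
\Phi(t)=\tfrac12\sqn{\big((1-\tfrac t2)\omega\mathbf1_T-z_w\big)_+}.
\end{equation*}
Every position contributes a nonincreasing function of $t$. At least $R/2$ positions of $T$ carry a zero entry of $z_w$, and each of these contributes $\frac{\omega^2}2(1-\frac t2)^2$. Hence
\begin{equation}\label{eq:w}
\Phi(t)-\Phi(1)\geq\frac R2\cdot\frac{\omega^2}4(1-t)=4\lambda^2(1-t).
\end{equation}

For the $u$-block, let $c\eqdef\lambda\zeta-\eta e_i$ and $\rho\eqdef\theta\eta$, so that $\rho^2\leq\sqn c\leq2\lambda^2$. Let $u_1$ be the projection of $z_u$ onto $\cB_\xi$, and let $\nu\eqdef z_u-u_1$. For every $u'\in\cB_\xi$ we have $\abr{\nu,u'}\leq\abr{\nu,u_1}$, and therefore
\begin{equation}\label{eq:u}
\tfrac12\sqn{z_u-tu'}-\tfrac12\sqn{z_u-u_1}\geq\abr{\nu,u_1-tu'}\geq(1-t)\abr{\nu,u_1}.
\end{equation}
If $\nu\neq0$, then $u_1=c+\rho(z_u-c)/\|z_u-c\|$, and $\nu$ equals $z_u-c$ times a number in $(0,1)$. Since the mask $\zeta$ is new, $\abr{z_u,c}=-\eta\abr{z_u,e_i}\geq-\rho\|z_u\|$. Thus
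\begin{equation*}
\abr{z_u-c,u_1}=\abr{z_u,c}-\sqn c+\rho\|z_u-c\|\geq-\sqn c-\rho\|c\|\geq-4\lambda^2.
\end{equation*}
In all cases, $\abr{\nu,u_1}\geq-4\lambda^2$. Adding \eqref{eq:w} and \eqref{eq:u} shows that $t=1$ is optimal.

So the projection of $z$ onto $C_\xi$ has its $u$-block in $\cB_\xi$. At this point, $\psi_i\leq2n-\beta(1-\theta)\eta=0$, so $g_\xi$ takes its minimum value $0$. The projection is therefore $\tilde x$. Its $y$-block is the projection of $z_y$ onto $Y$, and the same truncation as above shows that it stops before $J$.

It remains to check that $x^{k+1}=\tilde x$. The point $\tilde x$ has $y_N=0$, so $\bar\psi(\tilde x)=2$. It also has $\abr{\tilde x,x^\star}\geq0$. Hence
\begin{equation*}
\abr{a_i^\star-x^\star,\tilde x-x^\star}=\psi_i(\tilde x)-2+2-\abr{\tilde x,x^\star}\leq g_\xi(\tilde x).
\end{equation*}
The function $\hat g\eqdef f_\xi-\frac12\sqn\cdot$ is thus at least $g_\xi$ everywhere and equal to it at $\tilde x$. It follows that $\tilde x=\mathrm{prox}_{\tilde\gamma\hat g}(z)=\mathrm{prox}_{\gamma^kf_\xi}(z^k)$. This proves the claim.

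\paragraph{Step 4: one phase.} Divide the calls into phases $r=0,\ldots,\lceil K/M\rceil-1$, each of at most $M$ consecutive calls. We prove by induction that $S^k\subset\cX^k$ for all $k$, and that at the beginning of phase $r$ all vectors in memory stop before $rn+1$. This holds for $S^0=\{0\}$.

Let $k_0$ be the first call of phase $r$. Let $H$ be the space of $u$-blocks of the vectors of $S^{k_0}$, and let $\Pi_H$ be the orthogonal projection onto $H$. Since $\dim H\leq n-2$,
\begin{equation*}
\frac1n\sum_{i=1}^n\sqn{\Pi_He_i}\leq\frac{n-2}{n-1}\leq1-\frac1n.
\end{equation*}
Choose $i_0\in[n]$ with $\|\Pi_He_{i_0}\|\leq1-\frac1{2n}$, and let $J\eqdef rn+i_0\leq N$. We show, call by call, that the claim applies throughout the phase with this $J$. If it applied to the earlier calls of the phase, then $S^k\subset\cX^k$ and all vectors of $S^k$ stop before $J$. So we only need to verify \eqref{eq:lock} when $i=i_0$.

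The $u$-block of the answer to an earlier call $l$ is a multiple of a point of $\cB_{\xi^l}$. It is therefore a multiple of $\zeta^l+v^l$ for some $v^l$ with $\|v^l\|\leq2\eta/\lambda$. Consequently, for some $h\in H$ and scalars $c_l$,
\begin{equation*}
z_u=\bar z+v,\qquad\bar z\eqdef h+\sum_{l=k_0}^{k-1}c_l\zeta^l,\qquad v\eqdef\sum_{l=k_0}^{k-1}c_lv^l.
\end{equation*}
The masks in this sum are orthogonal to each other, to $H$ and to $e_{i_0}$. So $\sqn{\bar z}=\sqn h+\sum_lc_l^2$, and
\begin{equation*}
\abr{\bar z,e_{i_0}}\leq\Big(1-\frac1{2n}\Big)\|\bar z\|,\qquad
\|v\|\leq\frac{2\eta\sqrt M}{\lambda}\|\bar z\|=\frac{\|\bar z\|}{16n}.
\end{equation*}
It follows that
\begin{equation*}
\abr{z_u,e_{i_0}}\leq\Big(1-\frac7{16n}\Big)\|\bar z\|\leq\theta\Big(1-\frac1{16n}\Big)\|\bar z\|\leq\theta\|z_u\|,
\end{equation*}
which is \eqref{eq:lock}. At the end of the phase, all vectors in memory stop before $J\leq(r+1)n$. This completes the induction.

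\paragraph{Step 5: the error.} On $\mathcal E$, the output lies in $\cX^K$. Its $w$-block vanishes in at least $3KR$ positions, so $\sqn{\hat x-x^\star}\geq3KR\omega^2=3/4$. The mean squared error is therefore at least $3/8$.\qed

\section{Proof of Lemma~\ref{lem:helly}}

For $|T|\leq r$, let $P_T$ be the set of elements of $P$ that vanish on $T$. The sets $F(P_T)$ form a finite family of convex sets in a space of dimension at most $m$. Any $m+1$ of them, repetitions allowed, have a common point, because some element of $P$ vanishes on the union of the corresponding sets $T$. By Helly's theorem, all of them have a common point $v$. Then $P\cap F^{-1}(v)$ meets every $P_T$.\qed

\section{Proof of Theorem~\ref{th:adv}}

We may round $K$ up to a power of two by adding calls whose answers are discarded. This multiplies $K^{\alpha_\ell}$ by at most $4$. By the normalization in Appendix~\ref{app:iid}, it then suffices to force $\sqn{\hat x-x^\star}\geq1$ with $\mu=1$, $\sqn{x^\star}=2$ and $\sigb^2\leq2^{10}\ell^5n^4K^{\alpha_\ell}$. We use the windows defined by \eqref{eq:L}.

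\paragraph{Step 1: the instance.} Let $\cX$ be the orthogonal sum of $\ell$ copies of $\R^n$ and of a space with orthonormal basis $\zeta_0,\ldots,\zeta_K$. Let $\iota_j:\R^n\to\cX$ be the embedding of the $j$-th copy. In this proof, $e_1,\ldots,e_n$ is the canonical basis of $\R^n$. Set
\begin{equation*}
\beta\eqdef32\ell^2n^2K^{\alpha_\ell/2},\qquad\eta\eqdef\frac{4n}\beta,\qquad
p_k\eqdef\Bigg(\frac1{\ell K}\sum_{j\in[\ell]:\ L_{j-1}\mid k}L_{j-1}\Bigg)^{1/2}\quad(0\leq k<K).
\end{equation*}
Then $\sum_kp_k^2=1$. Define
\begin{equation*}
x^\star\eqdef\zeta_K+\sum_{k=0}^{K-1}p_k\zeta_k,\qquad
a_i^\star\eqdef\beta\sum_{j=1}^\ell\iota_j\Big(e_i-\frac{\mathbf1}n\Big),\qquad
b_i\eqdef a_i^\star-x^\star.
\end{equation*}
We have $\sqn{x^\star}=2$, $\sum_ia_i^\star=0$ and $\sigb^2\leq\ell\beta^2$, as required. Also, $\sqn{b_i}\leq\ell\beta^2+2\leq2\ell\beta^2$.

\paragraph{Step 2: the adversary.} The adversary maintains convex sets $P_1\subset\cdots\subset P_\ell$, where $P_j$ is $(m+1)^{j-1}$-evasive, and points $\pi_j\in P_j$. The set $P_\ell$ is always the whole simplex, which is $(n-1)$-evasive, and $\pi_\ell\eqdef\mathbf1/n$. At call $k$, the adversary makes the following choices.
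\begin{itemize}
\item For $j=\ell-1,\ldots,1$, if $L_j$ divides $k$, it applies Lemma~\ref{lem:helly} to $P_{j+1}$ and to the map sending $\pi$ to the orthogonal projection of $\iota_j\pi$ onto $S^k$. It takes the resulting set as $P_j$ and picks any $\pi_j\in P_j$.
\item It picks $\pi_0\in P_1$ whose coordinate $i^k$ is zero. This is possible because $P_1$ is $1$-evasive.
\end{itemize}
Let $\phi_j^k\eqdef\iota_j(\pi_{j-1}-\pi_j)$ for $j\in[\ell]$, and let $k_j$ be the first call of the current $j$-window. Both $\pi_{j-1}$ and $\pi_j$ lie in $P_j$, so
\begin{equation}\label{eq:orth}
\phi_j^k\perp S^{k_j}.
\end{equation}
For $j=\ell$, this holds because $S^0=\{0\}$. Define
\begin{equation*}
y^k\eqdef\sum_{t=0}^kp_t\zeta_t+\eta\sum_{j=1}^\ell\phi_j^k,
\end{equation*}
and let $\Pi$ be the orthogonal projection onto $S^k+\R y^k$. With $i=i^k$, the adversary supplies the subdifferential of
\begin{equation*}
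f^k(x)\eqdef\tfrac12\sqn x+\max\big\{\abr{b_i,x-x^\star},\ \abr{\Pi b_i,x-x^\star}\big\}.
\end{equation*}
This is allowed, since $a_i^\star=x^\star+b_i\in\partial f^k(x^\star)$.

We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
x^{k+1}\in S^k+\R y^k.
\end{equation}
This will finish the proof. Indeed, $\hat x$ then lies in the span of $y^0,\ldots,y^{K-1}$, which is orthogonal to $\zeta_K$, so $\sqn{\hat x-x^\star}\geq1$. Assume from now on that \eqref{eq:ind} holds for all calls before $k$.

\paragraph{Step 3: the memory is almost orthogonal to $\phi_j^k$.} Fix $j\in[\ell]$. By the induction hypothesis, every $v$ in the range of $\Pi$ can be written as
\begin{equation*}
v=s+\sum_{t=k_j}^kc_ty^t,\qquad s\in S^{k_j}\subset\mathrm{span}\{y^t:t<k_j\}.
\end{equation*}
For $k_j\leq t\leq k$, let $C_t\eqdef c_t+\cdots+c_k$, so that $\abr{v,\zeta_t}=p_tC_t$. Let $\Delta_{k_j}\eqdef\phi_j^{k_j}$, and let $\Delta_t\eqdef\phi_j^t-\phi_j^{t-1}$ for $t>k_j$. By \eqref{eq:orth} and summation by parts,
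\begin{equation*}
\abr{v,\phi_j^k}=\eta\sum_{t=k_j}^kc_t\abr{\phi_j^t,\phi_j^k}=\eta\sum_{t=k_j}^kC_t\abr{\Delta_t,\phi_j^k}.
\end{equation*}
The point $\pi_j$ is constant during the $j$-window. So each of $\Delta_t$ and $\phi_j^k$ is the image under $\iota_j$ of a difference of two probability vectors, and $|\langle\Delta_t,\phi_j^k\rangle|\leq2$.

Moreover, $\Delta_t=0$ unless $L_{j-1}$ divides $t$. There are at most $L_j/L_{j-1}$ such indices $t$, and each has $p_t^2\geq L_{j-1}/(\ell K)$. The Cauchy--Schwarz and Bessel inequalities, followed by \eqref{eq:ratio}, give
\begin{equation*}
\left|\abr{v,\phi_j^k}\right|\leq2\eta\sqrt{\frac{\ell KL_j}{L_{j-1}^2}}\,\|v\|\leq2\eta\sqrt{2\ell}\,K^{\alpha_\ell/2}\|v\|.
\end{equation*}
Hence
\begin{equation}\label{eq:small}
\|\Pi\phi_j^k\|\leq2\eta\sqrt{2\ell}\,K^{\alpha_\ell/2}.
\end{equation}

\paragraph{Step 4: the answer to call $k$.} Write $x^\star-y^k=r-\eta\sum_j\phi_j^k$, where $r\eqdef\zeta_K+\sum_{k<t<K}p_t\zeta_t$. The differences $\pi_{j-1}-\pi_j$ sum to $\pi_0-\mathbf1/n$, whose coordinate $i$ is $-1/n$. Therefore
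\begin{equation*}
\abr{b_i,x^\star-y^k}=\frac{\eta\beta}n-\sqn r\geq4-2=2.
\end{equation*}
The vector $r$ is orthogonal to $y^0,\ldots,y^k$, so $\Pi r=0$. By \eqref{eq:small},
\begin{equation*}
\left|\abr{\Pi b_i,x^\star-y^k}\right|\leq\|b_i\|\,\eta\sum_{j=1}^\ell\|\Pi\phi_j^k\|\leq4\ell^2\beta\eta^2K^{\alpha_\ell/2}=2.
\end{equation*}
For every $x$ in the range of $\Pi$, the vector $x-y^k$ is orthogonal to $b_i-\Pi b_i$. Consequently,
\begin{equation*}
\abr{\Pi b_i-b_i,x-x^\star}=\abr{b_i-\Pi b_i,x^\star-y^k}\geq0.
\end{equation*}
So the second term of the maximum in $f^k$ is active on the whole range of $\Pi$, and $x+\Pi b_i\in\partial f^k(x)$ there. The point
\begin{equation*}
x\eqdef\frac{z^k-\gamma^k\Pi b_i}{1+\gamma^k}
\end{equation*}
lies in this range and satisfies $x+\gamma^k(x+\Pi b_i)=z^k$. It is therefore the answer $x^{k+1}$, which proves \eqref{eq:ind}.\qed

\end{document}
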